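# PSPACE-Completeness of Complementary Pivoting in Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

We prove that it is PSPACE-complete to decide whether the Parametric Complementary Pivot algorithm reaches a given objective value in a bilevel linear program. The hardness holds for every pivot rule, on nondegenerate problems with one upper variable in which the value is known to be attainable. When the algorithm fails on these problems, it cannot be rescued by letting the artificial variable grow, or by temporarily violating a prescribed number of optimality conditions. We also show that finding a local optimum reachable by continuous ascent is PSPACE-hard with two upper variables, and that computing the answer of the Grid Search Algorithm is $\mathrm{FP}^{\mathrm{NP}}$-hard with one.

---

In Bilevel Linear Programming (BLP), one decision maker chooses $x$, knowing that a second will answer with an optimal solution $y$ of a linear program:

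$$
\begin{aligned}
&\max_x\ c_1\cdot x+d_1\cdot y\\
&\text{where } y \text{ solves:}\\
&\qquad \max\ d_2\cdot y\\
&\qquad \text{such that: } Ax+By\le b,\quad x,y\ge 0 .
\end{aligned}\tag{1}
$$

We write $S=\{(x,y)\ge0: Ax+By\le b\}$. A point of $S$ is *feasible for* (1) if $y$ solves the lower problem at $x$. Deciding whether (1) can attain a given value is NP-complete [Jeroslow 1985, Ben-Ayed and Blair 1990, Buchheim 2023], even with one upper variable [Sugishita and Carvalho 2025].

Two early methods tried to solve (1) without branching: the Parametric Complementary Pivot algorithm (PCP) [Bialas-Karwan-Shaw 1980, Bialas and Karwan 1984] and the Grid Search Algorithm (GSA) [Bard 1983]. Ben-Ayed and Blair gave a counterexample to each. They observed that their PCP example can be repaired by choosing another entering variable or by letting the artificial variable increase, and they doubted that such repairs exist in general. Júdice and Faustino [1992] obtained a correct method by adding enumeration.

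In this paper we determine how hard it is to tell whether PCP, or a repair of it, will work. We study one iteration, with a given target value, in the form described by Ben-Ayed and Blair. From a quantified Boolean formula we build a BLP that, like their example, has one upper variable and needs one artificial variable. The target is always attainable. If the formula is true, every choice of pivots attains it. If the formula is false, no sequence of complementary pivots does, nor does any path that departs from the optimality conditions in the limited way defined in Section 1. Unless NP = PSPACE, predicting the heuristic is therefore strictly harder than solving the problem. Sections 2 to 4 prove this, and Sections 5 and 6 treat ascent methods and GSA. All numbers are encoded in binary.

PSPACE-hardness is known for the Lemke-Howson algorithm [Goldberg-Papadimitriou-Savani 2013], for particular simplex rules [Adler-Papadimitriou-Rubinstein 2014, Fearnley and Savani 2015; see also Disser and Skutella 2019], and for discrete local search [Papadimitriou-Schäffer-Yannakakis 1990]. Fearnley et al. [2023] study the hardness of descent for general smooth functions in the plane, and Prokopyev and Ralphs [2026] study that of finding local optima of BLP.

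We use three ideas from elsewhere. Formulas can be evaluated by narrow planar mazes [Barrington et al. 1998, Allender et al. 2009]. A lower problem with rapidly decreasing weights can extract the digits of a parameter [Sugishita and Carvalho 2025]. Kuhn-Tucker conditions can evaluate a circuit and propagate its derivatives backwards [Fearnley et al. 2024]. The main new step is a maze in which every pivot rule is forced forward, although the algorithm moves in the dual variables as well as the primal ones and must make strict progress at each pivot.

## 1. The PCP Algorithm and Its Repairs

Given a target $\alpha$, PCP seeks a feasible solution of (1) whose upper objective is at least $\alpha$. It subtracts $\frac\varepsilon2\|y\|^2$ from the lower objective, for a small $\varepsilon>0$, and applies the restricted entry rule of Wolfe [1959] to the Kuhn-Tucker conditions. It starts at a maximizer of the upper objective over $S$. A dual equation that cannot be satisfied there receives an artificial variable.

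We need only problems for which this start is unambiguous. Call (1) *plain* if $S$ is bounded, $b>0$, $c_1<0$, $d_1<0$, and all components of $d_2$ are negative except one, with index $0$, which is positive. The start is then the origin, and only dual equation $0$ needs an artificial variable $w$. With $e_0$ the corresponding unit vector, the system is:

$$
\begin{aligned}
Ax+By+z&=b\\
\varepsilon y+B^Tu-t+we_0&=d_2\\
c_1\cdot x+d_1\cdot y-s&=\alpha\\
x,y,z,u,t,s,w&\ge0,
\end{aligned}\tag{2}
$$

$$
y_it_i=0,\qquad u_jz_j=0\qquad\text{for all } i,j. \tag{3}
$$

For $\alpha<0$ the starting basis consists of $z$, $s$, $w$ and the $t_i$ with $i\ne0$.

System (2) is *nondegenerate* if no basic solution has a basic variable equal to zero. A basis is *complementary* if it contains at most one variable from each pair in (3). A *run* of PCP repeatedly enters any variable that decreases $w$ and whose complement, if it has one, is nonbasic. The run *succeeds* if it reaches $w=0$ and *fails* if it stops earlier. In a nondegenerate system every pivot strictly decreases $w$, so runs are finite.

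**Lemma 1**

Let (2) be nondegenerate. A run cannot fail at a complementary feasible basis if there are solutions of (2) and (3) with smaller $w$ arbitrarily near its basic solution.

**Proof**

Take such a solution so near that all basic variables are still positive. By the $w$-row of the tableau, some nonbasic variable that decreases $w$ is positive there. Its complement, if any, is zero by (3), and so is nonbasic. The variable may therefore enter. Q.E.D.

To describe repairs, fix an integer $K\ge1$. Let $R_K$ be the set of $(x,y)\in S$ with $c_1\cdot x+d_1\cdot y\ge-K$ for which some $u,t\ge0$ violate at most $K$ of the conditions

$$
(\varepsilon y+B^Tu-t)_i=(d_2)_i,\qquad y_it_i=0,\qquad u_jz_j=0, \tag{4}
$$

where $z=b-Ax-By$.

If $\alpha\ge-K$, every sequence of pivots preserving (3) traces a path in $R_K$, whether $w$ rises or falls. For larger $K$ the set also contains almost complementary paths and paths that use several artificial variables. The violated conditions may change along the path, and the violations may be of any size.

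## 2. A Maze That Evaluates a Formula

Let $\Phi$ be a fully quantified Boolean formula in prenex form, with $n\ge1$ quantifiers. Deciding whether $\Phi$ is true is PSPACE-complete [Stockmeyer and Meyer 1973].

### The moves

A token sits in one of several lanes, numbered by integers. A *move* $j\to j'$, where $j'=j\pm1$, transfers the token to the *target* $j'$ if it is in the *source* $j$. Otherwise the move does nothing.

To a formula with $i$ quantifiers we assign a list of moves. For $i=0$ the list is $0\to1$ if the formula is true and $0\to-1$ if it is false. For $i\ge1$ it has four parts:

1. The list of the formula obtained by setting the outermost variable to $0$.
2. The moves $i\to i-1,\dots,1\to0$ if that variable is universal, or $-i\to-i+1,\dots,-1\to0$ if it is existential.
3. The list of the formula obtained by setting the variable to $1$.
4. The moves $i\to i+1$ and $-i\to-i-1$.

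By induction, all sources lie in $[-i,i]$, and a token starting in lane $0$ ends in lane $i+1$ if the formula is true and in lane $-i-1$ otherwise. Indeed, if part 1 already determines the truth value, parts 2 and 3 do not touch the token. If it does not, part 2 returns the token to lane $0$ and part 3 determines the value.

Take the list for $\Phi$, add $n+1$ to all lane numbers, and put the moves $0\to1,\dots,n\to n+1$ in front. The lanes are now $0,\dots,2n+2$. A token starting in lane $0$ ends in lane $2n+2$ if $\Phi$ is true and in lane $0$ if $\Phi$ is false.

Number the moves $0,\dots,M-1$. The lengths of the recursive lists satisfy $M_0=1$ and $M_i=2M_{i-1}+i+2$. Hence $2^{n+1}\le M\le 2^{O(n)}$, and move $k$ can be computed from the binary digits of $k$ in polynomial time.

### The tents

We draw the moves in a plane with position $x$ and time $\theta$. Put $T=8M+3$ and $\bar x=12n+15$, and consider the rectangle $0\le x\le\bar x+1$, $0\le\theta\le T+1$. Write $a^+=\max\{a,0\}$.

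Let $P$ be the function of period 8 that equals $0$ on $[0,1]\cup[5,8]$, equals $1$ on $[2,4]$, and is linear in between. For $8k\le\theta\le8k+8$, lane $j$ carries a *tent* $\varphi_j$ with center $p_j$ and height $h_j$:

$$
\begin{gathered}
p_j=6j+3D_j(k)P(\theta),\qquad h_j=2-3I_j(k)P(\theta-1),\\
\varphi_j=(h_j-|x-p_j|)^+,\qquad H=\sum_j\varphi_j .
\end{gathered}\tag{5}
$$

If move $k$ is $j\to j'$, we set $D_j(k)=j'-j$, $D_{j'}(k)=j-j'$ and $I_j(k)=1$. We also set $I_0(M)=1$. All other values are zero. Each move thus has the following phases, outside of which nothing changes.

| $\theta-8k$ | Phase | What happens |
|---|---|---|
| $[1,2]$ | approach | The source and target centers travel to their midpoint. |
| $[2,3]$ | sink | The height of the source falls from $2$ to $-1$. |
| $[4,5]$ | return | Both centers travel back. |
| $[5,6]$ | rise | The height of the source returns to $2$. |

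All these changes occur at rate 3. After the last move the tent of lane $0$ sinks, and it is absent for $\theta\ge T$. We call the region $E=\{\theta>8M,\ x<3\}$ the *dead end*.

**Lemma 2**

Consider a path in the rectangle that starts at the origin and on which $H>0$. If $\Phi$ is true, the path does not meet $E$. If $\Phi$ is false, it does not reach $\theta\ge T$.

**Proof**

Let $F_k(j)$ be the final lane of a token that is in lane $j$ just before move $k$, with $F_M(j)=j$. Label tent $j$ with $F_k(j)$ for $8k\le\theta\le8k+4$, and with $F_{k+1}(j)$ for $8k+4<\theta\le8k+8$.

Only the label of the source can change at time $8k+4$, and that tent is absent from $8k+3$ to $8k+5$. Two tents are positive at the same point only if they are the source and the target and $\theta<8k+3$, and then their labels agree. So the labels define a locally constant function on $\{H>0\}$.

The origin has label $2n+2$ if $\Phi$ is true and label $0$ otherwise. Every labeled point of $E$ has label $0$, and no point with $\theta\ge T$ has label $0$. Q.E.D.

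### The circuit

A *circuit* is a sequence of *gates* $g_i=\max\{L_i,0\}$, where the *argument* $L_i$ is an affine function of $x$, $\theta$ and the earlier gates. Any affine function of the inputs and gates is said to be computed by the circuit. We build a circuit for $H$ with integer coefficients in polynomial time. Take the least $\ell$ with $2^\ell\ge M+2$.

Starting from $f=\theta+5$, replace $f$ by

$$\min\{f,\ 8\cdot2^i-f\}=f-(2f-8\cdot2^i)^+\qquad\text{for } i=\ell,\dots,0.$$

This nests the function $\min\{x,1-x\}$ that Ben-Ayed and Blair used to enforce integrality. The result $\Delta$ is the distance from $\theta-3$ to the nearest multiple of 8, and $P(\theta)=(2-\Delta)^+-(1-\Delta)^+$. We obtain $P(\theta-1)$ in the same way.

Next put $r_\ell=\theta$ and, for $i=\ell-1,\dots,0$,

$$
\beta_i=(r_{i+1}-8\cdot2^i+1)^+-(r_{i+1}-8\cdot2^i)^+,\qquad r_i=r_{i+1}-8\cdot2^i\beta_i. \tag{6}
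$$

The $\beta_i$ always lie in $[0,1]$, and for $\theta\in[8k,8k+7]$ they are the binary digits of $k$. Using $1-\beta$ for negation and $(\beta+\beta'-1)^+$ for conjunction, we simulate Boolean circuits for $I_j(k)$ and for the positive and negative parts of $D_j(k)$. All these values stay in $[0,1]$.

A product $\beta P$ in (5) is computed as $(\beta+P-1)^+$. This is correct when $\beta\in\{0,1\}$ and also when $P=0$, which covers the intervals $[8k+7,8k+8]$.

The gates so far are the *clock gates*. They depend only on $\theta$. Inspection of the formulas gives the following property.

(∗) *Between consecutive integers in $[8k,8k+7]$, where $k<M$, the argument of each clock gate is affine in $\theta$. Its values at the two ends are integers and do not have opposite signs.*

Finally, each tent has two *position gates*. The *inner* gate is $(x-p_j)^+$, which gives $|x-p_j|=2(x-p_j)^+-(x-p_j)$. The *outer* gate is $\varphi_j$.

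To remove degeneracy we will have to perturb the circuit. A *perturbation* replaces each gate by $\max\{L_i+\eta_i,\eta_i'\}$ for constants $\eta_i,\eta_i'$. The argument of this gate is the difference of the two entries, and the gate is *tied* where its argument is zero. Put $\omega=1/100$. A perturbation is *small* if it changes $H$, each gate and each argument by at most $\omega$ everywhere.

Write $f'(v)$ for the one-sided derivative of $f$ in the direction $(v,1)$. Induction over the gates gives a number $\Gamma$ of polynomial bit length with two properties. In every perturbation, $H$, the gates and the arguments satisfy $|f'(v)|\le\Gamma(1+|v|)$. Also, any perturbation whose constants are at most $\omega/\Gamma$ in absolute value is small.

Call a velocity $v$ *safe* at a point if, for the argument $L$ of each tied gate, $L'(v)$ has the same sign (positive, negative or zero) as $L'(0)$. The velocity $0$ is always safe, and clock gates never affect safety. Safety is what will allow the dual variables to follow a motion of $(x,\theta)$.

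**Lemma 3**

Let $(x,\theta)$ be a point of the rectangle, outside $E$, with $\frac12\le H\le\frac32$. There is a $v$ with $|v|\le\Gamma+4$ such that, in every small perturbation, $v$ is safe and $H'(v)\ge1$. This $v$ is zero or points toward the center of a tent.

**Proof**

Call a position gate *close* if its unperturbed argument lies in $[-\omega,\omega]$. A position gate that is not close keeps the strict sign of its argument under a small perturbation.

Call the point *ordinary* if no position gate is close and the positive tents all slope the same way. Near an ordinary point the perturbed $H$ has the form $mx+f(\theta)$, with $m$ a nonzero integer, and no position gate is tied. So $v=(\Gamma+1)\operatorname{sign}m$ works.

We now list the other points. At most two tents are positive, so the largest has value at least $\frac14$ and its outer gate is not close. The center of any tent of height 2 is at distance at least $\frac12$ from $x$, because $H\le\frac32$. A tent that takes no part in the current move has its center at distance at least 6 from all other centers. It follows that a point that is not ordinary involves the source or the target of a move, and belongs to one of the five cases below. Here $2\rho$ is the distance between their centers and $h$ is the height of the source.

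| Case | Phase | Description | $H$ is within $2\omega$ of | Velocity |
|---|---|---|---|---|
| (i) | approach | $x$ between the centers, both outer arguments $\ge-\omega$ | $4-2\rho$ | $0$ |
| (ii) | approach | $x$ not between the centers, outer gate of the farther tent close | $2\rho$ | $4$, toward the centers |
| (iii) | sink | outer gate of the source close | $2-h$ | $2$, toward the center |
| (iv) | return | inner gate of the source close | $2-2\rho$ | $4$, toward the target |
| (v) | rise | inner gate of the source close | $h$ | $0$ |

By the fourth column, $0.24\le\rho\le1.76$ in cases (i), (ii) and (iv), and $0.48\le h\le1.52$ in cases (iii) and (v). In each case $\theta$ is therefore more than $1/20$ away from the integers.

Consider the part of this unit interval at distance at least $1/20$ from its ends. By (∗), each clock argument is either identically zero there, or has constant sign and absolute value at least $1/20>\omega$. By induction over the gates, a small perturbation changes each clock gate there by a constant. Hence the perturbed centers and heights move at their unperturbed rates. We can now check the cases.

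In (i), both outer arguments grow at rate 3 and at least one is positive. In (v), the outer argument of the source is positive and grows at rate 3. In both cases $H'(0)\ge3$.

In (ii), the nearer tent grows at rate $4-3=1$. The only position gate that can be tied is the outer gate of the farther tent. Its argument has derivative 7 for the chosen velocity and 3 for velocity 0. So $v$ is safe, and this tent does not decrease.

In (iii), the target grows at rate 2. The only position gate that can be tied is the outer gate of the source. Its argument has derivative $-1$ for the chosen velocity and $-3$ for velocity 0. So $v$ is safe and $H'(v)\ge2-1$.

In (iv), the target grows at rate $4-3=1$ and the outer gate of the source is constant. The only position gate that can be tied is the inner gate of the source. The two derivatives of its argument are $7$ and $3$, or $-7$ and $-3$. Q.E.D.

## 3. The Lower Problem Computes the Maze

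Consider any circuit with gates $g_i=\max\{L_i,0\}$, $i=1,\dots,N$, whose inputs range over a box. Let $a_{ij}$ be the coefficient of $g_j$ in $L_i$, and $a_{i0}$ that of $\theta$. Let $a\ge1$ bound the absolute values of these coefficients, and put $\mu=1/(32a)$. Let $U$ exceed all gate values on the box. For fixed inputs, treat the $g_i$ as variables in the problem:

$$
\min\ \sum_i\left(\gamma_ig_i+\tfrac\varepsilon2g_i^2\right)\quad\text{such that: } L_i\le g_i,\quad 0\le g_i\le U. \tag{7}
$$

Call $\sigma\in[0,1]^N$ *admissible* if, at the values of the circuit, $\sigma_i=1$ whenever $L_i>0$ and $\sigma_i=0$ whenever $L_i<0$.

**Lemma 4**

Let $\mu^i\le\gamma_i\le2\mu^i$ and $0\le\varepsilon\le\mu^N/(4U)$. Then the values of the circuit are the only optimal solution of (7). The Kuhn-Tucker multipliers of $L_i\le g_i$ and $g_i\ge0$ are exactly the vectors $u_i=\sigma_i\lambda_i$, $t_i=(1-\sigma_i)\lambda_i$ with $\sigma$ admissible and

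$$
\lambda_i=\gamma_i+\varepsilon g_i+\sum_{j>i}a_{ji}u_j. \tag{8}
$$

They satisfy $0<\lambda_i\le3\mu^i$.

**Proof**

At the values of the circuit the upper bounds are slack. The Kuhn-Tucker conditions there consist of (8), with $\lambda_i=u_i+t_i$, together with nonnegativity and complementary slackness.

If $0\le u_j\le3\mu^j$ for all $j>i$, the sum in (8) has absolute value at most $6a\mu^{i+1}<\mu^i/4$, and so $0<\lambda_i\le3\mu^i$. Backward induction now shows that each admissible $\sigma$ defines multipliers, and that all multipliers arise in this way. In particular the values of the circuit are optimal.

In a convex program, every optimal solution is complementary to these multipliers. Since $u_i+t_i>0$, every optimal solution has $g_i=L_i$ or $g_i=0$. Feasibility then gives $g_i=\max\{L_i,0\}$. Q.E.D.

We now construct the BLP for a formula $\Phi$ and an integer $K\ge1$. Put $C=2K(K+1)$ and add to the circuit of Section 2 the *output gate*

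$$o=\big(1+C(1-H)\big)^+ .$$

From now on a small perturbation must also change this gate and its argument by at most $\omega$.

We arrange that every gate is zero at the origin. Taking the gates in order, whenever $L_i>0$ at the origin we substitute $g_i=L_i+\max\{-L_i,0\}$ and use the last maximum as the gate. This changes only the sign of the argument, so it affects neither ties nor safety. Coefficients keep polynomial bit length. The output gate is not replaced, because $H=2$ at the origin. Every argument now has a nonpositive constant term.

Take $K+1$ disjoint copies of this circuit with the same inputs. Denote all their gates by $g_1,\dots,g_N$ and their outputs by $o_0,\dots,o_K$. Let $U$ exceed every gate value on the rectangle by at least 1. The upper variable is $x$. The lower variables are $y_0,g_1,\dots,g_N$, and $\theta$ stands for $\nu y_0$. The problem is:

$$
\begin{aligned}
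&\max_x\ -\frac1{K+1}\sum_{j=0}^K o_j-\delta\Big(x+\theta+\sum_ig_i\Big)\\
&\text{where } (y_0,g) \text{ solves:}\\
&\qquad\max\ y_0-\sum_i2\mu^ig_i\\
&\qquad\text{such that: } L_i\le g_i,\quad g_i\le U,\quad y_0\le T/\nu,\quad x\le\bar x,\\
&\qquad\phantom{\text{such that: }} x,\ y_0,\ g\ge0 .
\end{aligned}\tag{9}
$$

Write (9) in the form (1). Following Charnes [1952], add the distinct powers $\eta,\eta^2,\dots$ to the components of $b$ and $d_2$. The change in $b$ perturbs each copy of the circuit in the sense of Section 2. The lower objective becomes $\gamma_0y_0-\sum\gamma_ig_i$.

The positive constants are chosen in the following order. Each has polynomial bit length.

1. Choose $\delta$ so that $\delta(x+\theta+\sum g_i)\le\omega$ whenever $(x,\theta)$ is in the rectangle and all $g_i\le U+1$. Require also that, when the gates follow the circuit, this term has derivative at most 1 in every direction $(v,1)$ with $|v|\le\Gamma+4$.

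2. Put $q=\sum_i a_{i0}u_i$. Suppose that $(x,\theta)$ moves in such a direction, the gates follow the circuit, and $\sigma$ stays fixed. Backward induction in (8) gives $|q'|\le\varepsilon\Gamma_1$, for a number $\Gamma_1\ge1$ of polynomial bit length that does not depend on $\sigma,\nu,\eta$ or $\varepsilon$. Take $\nu=1/(2\Gamma_1)$.

3. Take $\eta<1$ small enough that the perturbations are small, the gate values stay below $U$, $1\le\gamma_0\le2$, and $\mu^i\le\gamma_i\le2\mu^i$ for $i\ge1$.

4. Take $\varepsilon_0\le\min\{\mu^N/(4U+4),\ \nu/(4T+4)\}$.

The proof below decreases $\eta$ and $\varepsilon_0$ once more, to obtain nondegeneracy.

## 4. Predicting PCP is PSPACE-Complete

**Theorem 1**

Given $\Phi$ and $K\ge1$, one can construct, in time polynomial in $K$ and the length of $\Phi$, a plain BLP with one upper variable and a rational $\varepsilon_0>0$ such that the following statements hold for every $\varepsilon\in(0,\varepsilon_0]$.

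(a) Whenever the lower problem is feasible, it has a unique optimal solution, which the $\varepsilon$-term does not change. Some feasible solution of the BLP has upper objective greater than $-1$.

(b) System (2) is nondegenerate for $\alpha=-1$, and for all but finitely many other $\alpha$.

Now let $\alpha\in[-K,-1]$ be any target for which (2) is nondegenerate.

(c) If $\Phi$ is true, every run succeeds. So does every run begun at any complementary feasible basis whose point is joined to the origin by a path in $R_K$.

(d) If $\Phi$ is false, no path in $R_K$ joins the origin to a feasible solution of the BLP. In particular every run from the starting basis fails.

(e) In both cases every run from the starting basis makes at least $2^n$ pivots.

**Proof**

The perturbed problem (9) is plain by construction.

*Part (a).* The conditions (4) that belong to the gates are the Kuhn-Tucker conditions of (7). By Lemma 4, when they hold the gates have the values of the perturbed circuit. Let $u_0$ be the multiplier of the upper bound on $y_0$. The remaining dual equation is

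$$
w=\gamma_0-\varepsilon y_0-\nu q-u_0+t_0. \tag{10}
$$

Here $\varepsilon y_0\le\frac14$ and $|q|\le6a\mu<\frac14$. Thus $w=0$ forces $u_0>0$, which puts $y_0$ at its upper bound. This argument also applies when $\varepsilon=0$. So the lower solution is unique, does not depend on $\varepsilon$, and has $\theta\ge T$.

At $x=6(2n+2)$ and $\theta\ge T$ we have $H=2$. All outputs vanish there, and the upper objective is at least $-\omega$.

*Part (b).* Let $\alpha=-1$. By Cramer's rule, the numerator of a basic variable is a sum of cofactors multiplied by right-hand sides. The cofactors are polynomials in $\varepsilon$ and are not all zero.

This numerator is a nonzero polynomial in $(\varepsilon,\eta)$. If a perturbed row has a nonzero cofactor, that cofactor is the coefficient of the corresponding power of $\eta$. Otherwise the numerator is minus the cofactor of the last row.

The degrees and coefficient lengths of all these polynomials have a common polynomial bound. By Cauchy's bound on roots, we can choose $\eta$ of polynomial bit length so that each of them remains a nonzero polynomial in $\varepsilon$. We can then choose $\varepsilon_0$ of polynomial bit length below all their positive roots. Finally, each numerator is affine in $\alpha$ and nonzero at $-1$, so it vanishes for at most one $\alpha$.

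*Part (d).* Take any point of $R_K$. At most $K$ conditions fail there, so one of the $K+1$ copies satisfies all of its own conditions. Problem (7) separates over the copies, and by Lemma 4 this copy has its circuit values.

All terms of the upper objective are nonpositive, so the output of this copy is at most $K(K+1)$. The unperturbed $H$ therefore satisfies $1+C(1-H)\le K(K+1)+\omega$. Hence

$$
H\ge\tfrac12\quad\text{throughout } R_K. \tag{11}
$$

If $\Phi$ is false, Lemma 2 shows that a path in $R_K$ from the origin never reaches $\theta\ge T$. Every feasible solution has $\theta\ge T$, which proves (d).

*Part (c).* We prove the following claim, whatever the truth value of $\Phi$.

*If a solution of (2) and (3) has $w>0$ and $(x,\theta)\notin E$, there are solutions with smaller $w$ arbitrarily near it.*

If $y_0$ is at its upper bound, increase $u_0$ in (10). If $t_0>0$, decrease $t_0$. Either change lowers $w$. We may therefore assume that $y_0$ is below its upper bound and that $u_0=t_0=0$.

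Let a dot denote the derivative in the direction $(0,1)$, so that $\dot L_i=a_{i0}+\sum_{1\le j<i}a_{ij}\dot g_j$. Multiply (8) by $\dot g_i$ and sum over $i$ to obtain

$$
q=\sum_i(\gamma_i+\varepsilon g_i)\dot g_i-\sum_i\Big[u_i(\dot g_i-\dot L_i)+t_i\dot g_i\Big]. \tag{12}
$$

The bracket vanishes for a gate that is not tied. For a tied gate we have $\dot g_i=\max\{\dot L_i,0\}$, so the bracket is nonnegative. It vanishes exactly when

$$
\sigma_i=1\ \text{ if }\dot L_i>0,\qquad \sigma_i=0\ \text{ if }\dot L_i<0. \tag{13}
$$

Suppose first that (13) fails for some tied gate. Choose an admissible $\sigma$ that satisfies (13) for all tied gates. The first sum in (12) does not involve the multipliers, so the new multipliers give a larger $q$. Keep $(x,y)$ fixed and move a little along the segment from the old multipliers to the new ones. The gate equations and (3) continue to hold, and $w$ decreases by (10).

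Suppose next that (13) holds for all tied gates. We choose a safe velocity along which $s$ stays nonnegative.

- If $s>0$, take $v=0$.
- If $s=0$, the unperturbed output is within $2\omega$ of $-\alpha\in[1,K]$. Hence $\frac12\le H\le\frac32$, and every perturbed output has a positive argument. Lemma 3 gives a velocity $v$ that is safe for all copies. Along it every output has derivative at most $-C$. The $\delta$-term has derivative at most 1, so $s$ increases. Since $v$ is zero or points toward a center, $x$ remains within its bounds.

Move $(x,\theta)$ a short distance in the direction $(v,1)$, let the gates follow the circuit, and keep $\sigma$ fixed. The arguments are piecewise linear. By safety and (13), a tied gate whose argument becomes positive has $\sigma_i=1$, and one whose argument becomes negative has $\sigma_i=0$. So $\sigma$ stays admissible, and (8) gives multipliers that vary continuously. Defining $w$ by (10), we obtain solutions of (2) and (3) along which

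$$
w'=-\frac\varepsilon\nu-\nu q'\le-2\varepsilon\Gamma_1+\frac\varepsilon2<0 .
$$

This proves the claim. By Lemma 1, a run can fail only in $E$. If $\Phi$ is true, (11) and Lemma 2 show that no path in $R_K$ from the origin meets $E$. Runs stay in $R_K$, so (c) follows.

*Part (e).* A run ends with $w=0$ or in $E$, so it carries $\theta$ from $0$ to at least $8M$. During a pivot in which $\theta$ changes, every gate is an affine function of $\theta$, and so is the perturbed value of $P(\theta)$. That value is within $2\omega$ of $0,1,0$ at the times $8k,\ 8k+3,\ 8k+8$. One pivot therefore changes $\theta$ by less than 16, and the run makes at least $M/2\ge2^n$ pivots. Q.E.D.

**Corollary**

Given a plain BLP and rational numbers $\alpha<0$ and $\varepsilon>0$ for which (2) is nondegenerate, each of the following questions about the starting basis is PSPACE-complete:

1. Does some run succeed?
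2. Does every run succeed?
3. Does the run selected by a fixed deterministic polynomial-space pivot rule succeed?
4. Does some sequence of pivots preserving (3), with $w$ allowed to increase, reach $w=0$?

This remains true when there is one upper variable and a feasible solution with value above $\alpha$ is supplied.

**Proof**

On the problems of Theorem 1 with $\alpha=-1$, each answer is yes exactly when $\Phi$ is true. For membership, a basis can be stored and a pivot performed in polynomial space. So a fixed rule can be simulated, and a successful or failing sequence can be guessed one pivot at a time. Nondeterministic polynomial space equals PSPACE [Savitch 1970], which is closed under complement. Q.E.D.

Unless NP = PSPACE, neither the success nor the failure of PCP has certificates that can always be checked in polynomial time.

The tolerance in Theorem 1 can be made very large. The number $N^*$ of conditions in (4) is at most $K$ times a polynomial in the length of $\Phi$. For any fixed $c<1$, taking $K$ to be a suitable power of that length gives $K\ge(N^*)^c$, and the reduction is still polynomial. On the other hand, $R_K$ is convex once $K\ge N^*$, so (d) cannot hold at that tolerance.

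## 5. Ascent Methods

Many local methods start from a feasible solution of (1) and improve it along a continuous path. If the upper decision maker controls $\theta$ as well as $x$, the same maze applies to all of them. When lower solutions are unique, let $F$ denote the upper objective as a function of the upper variables.

**Theorem 2**

Given $\Phi$, one can construct in polynomial time a BLP with two upper variables, bounded $S$ and unique lower solutions, such that $F(0,0)=0$ and $\max F=1$. Let $\Omega$ be the path component of $\{F\ge0\}$ containing the origin. If $\Phi$ is true, every local optimum in $\Omega$ has value 1. If $\Phi$ is false, no point of $\Omega$ has value 1. Hence it is PSPACE-hard to find a local optimum reachable from a given point by continuous ascent.

**Proof**

Take the unperturbed circuit of Section 2 and add the gate $o=(1-H)^+$. The upper variables are $x\in[0,\bar x]$ and $\theta\in[0,T]$. The lower problem is (7) with $\gamma_i=\mu^i$ and $\varepsilon=0$, and the upper objective is $\theta/T-2o$. By Lemma 4,

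$$F=\theta/T-2(1-H)^+ .$$

Thus $F(0,0)=0$, $\max F=1$, and $H\ge\frac12$ on $\Omega$. If $\Phi$ is false, Lemma 2 gives $\theta<T$, and hence $F<1$, on $\Omega$.

If $\Phi$ is true, $\Omega$ avoids $E$. Take a point of $\Omega$ with $F<1$. If $\theta<T$ and $H>1$, increasing $\theta$ increases $F$. If $\theta<T$ and $H\le1$, the direction given by Lemma 3 increases $F$. If $\theta=T$, then $\frac12\le H<1$, and moving $x$ toward the center of the one positive tent increases $F$. In no case is the point a local optimum. Q.E.D.

With one upper variable, by contrast, Sugishita and Carvalho [2025] compute some local optimum of a bounded problem in polynomial time.

## 6. The Grid Search Algorithm

GSA considers the linear programs

$$
\max\ \tau(c_1\cdot x+d_1\cdot y)+(1-\tau)\,d_2\cdot y\quad\text{such that: }(x,y)\in S. \tag{14}
$$

It lowers $\tau$ from 1, follows the optimal vertices, and returns the first one that is feasible for (1). Ben-Ayed and Blair suggested it as a fast source of bounds. The next result shows that no implementation is fast in the worst case unless P = NP.

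We use the fact that finding the lexicographically first satisfying assignment of a Boolean formula is complete for $\mathrm{FP}^{\mathrm{NP}}$, the class of functions computable in polynomial time with an NP oracle [Krentel 1988].

**Theorem 3**

Computing the point returned by GSA is $\mathrm{FP}^{\mathrm{NP}}$-hard. This holds with one upper variable, bounded $S$, and a uniquely determined sequence of vertices.

**Proof**

Let $\psi$ be a formula in $n$ variables, and identify its assignments with the integers $k=0,\dots,2^n-1$. Use (6) with $\ell=n$ and $0\le\theta\le T$, where now $T=8\cdot2^n-1$. Simulate $\psi$ on the $\beta_i$, and let the last gate be

$$g_N=\Big(1-\psi(\beta)+\sum_i\min\{\beta_i,1-\beta_i\}\Big)^+ .$$

For $8k+7<\theta<8k+8$, the $\beta_i$ at the lowest zero digit of $k$ lies strictly between 0 and 1. Hence $g_N(\theta)=0$ exactly when $\theta\in[8k,8k+7]$ for some satisfying $k$.

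Put $\gamma_i=2\mu^i$ and $\kappa=\mu^N$. Choose $J$, of polynomial bit length, so that both $W(\theta)=J\theta+\gamma\cdot g(\theta)$ and $W(\theta)-\kappa g_N(\theta)$ are strictly increasing. Let $X=JT+(\kappa+\sum\gamma_i)U$. The BLP is:

$$
\begin{aligned}
&\max_x\ -x+2\kappa r\\
&\text{where }(\theta,g,r)\text{ solves:}\\
&\qquad\max\ \theta\\
&\qquad\text{such that: } J\theta+\gamma\cdot g+\kappa r\le x\le X,\\
&\qquad L_i\le g_i\le U,\quad r\le g_N,\quad\theta\le T,\quad x,\theta,g,r\ge0 .
\end{aligned}
$$

For $\tau>0$, an optimal solution of (14) has $x=J\theta+\gamma\cdot g+\kappa r$, and then $r=g_N$. For its value of $\theta$ it minimizes $\gamma\cdot g-\kappa g_N$, so $g=g(\theta)$ by Lemma 4. All optimal solutions therefore lie on one curve, parametrized by $\theta$, on which

$$x=W(\theta)+\kappa g_N(\theta).$$

In particular each optimal face is a vertex or an edge. The optimum has $\theta=0$ when $\tau=1$, and $\theta=T$ when $\tau$ is small. So GSA visits the vertices of this curve in order of increasing $\theta$.

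By Lemma 4 again, the lower problem can attain a value $\theta'\in[0,T]$ exactly when $W(\theta')\le x$. A point of the curve is thus feasible for the BLP exactly when $g_N(\theta)=0$ or $\theta=T$.

Since $g_N$ is nonnegative and affine on each edge, its first zero is at a vertex. GSA therefore returns $\theta=8k$ for the least satisfying $k$, and returns $\theta=T$ if there is none. Q.E.D.

These results give a precise form to the preference for branching expressed by Ben-Ayed and Blair. Whether a target value is attainable is a question in NP, which one mixed integer program of polynomial size answers [Buchheim 2023]. Whether complementary pivoting attains it cannot be reduced to such a program in polynomial time unless NP = PSPACE. The results concern the worst case and use coefficients of very different magnitudes. They do not apply to methods that jump between components of $R_K$, as branching does.

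## References

ADLER, I., C. H. PAPADIMITRIOU and A. RUBINSTEIN 2014. On Simplex Pivoting Rules and Complexity Theory. *Proceedings of IPCO*, 13-24.

ALLENDER, E., D. A. M. BARRINGTON, T. CHAKRABORTY, S. DATTA and S. ROY 2009. Planar and Grid Graph Reachability Problems. *Theory of Computing Systems* 45, 675-723.

BARD, J. F. 1983. An Efficient Point Algorithm for a Linear Two-Stage Optimization Problem. *Operations Research* 31, 670-684.

BARRINGTON, D. A. M., C.-J. LU, P. B. MILTERSEN and S. SKYUM 1998. Searching Constant Width Mazes Captures the AC⁰ Hierarchy. *Proceedings of STACS*, 73-83.

BEN-AYED, O. and C. E. BLAIR 1990. Computational Difficulties of Bilevel Linear Programming. *Operations Research* 38, 556-560.

BIALAS, W. F. and M. H. KARWAN 1984. Two-Level Linear Programming. *Management Science* 30, 1004-1020.

BIALAS, W. F., M. H. KARWAN and J. P. SHAW 1980. A Parametric Complementary Pivot Approach for Two-Level Linear Programming. Research Report 80-2, State University of New York at Buffalo.

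BUCHHEIM, C. 2023. Bilevel Linear Optimization Belongs to NP and Admits Polynomial-Size KKT-Based Reformulations. arXiv:2307.06639.

CHARNES, A. 1952. Optimality and Degeneracy in Linear Programming. *Econometrica* 20, 160-170.

DISSER, Y. and M. SKUTELLA 2019. The Simplex Algorithm Is NP-Mighty. *ACM Transactions on Algorithms* 15, 1.

FEARNLEY, J., P. W. GOLDBERG, A. HOLLENDER and R. SAVANI 2023. The Complexity of Gradient Descent: CLS = PPAD ∩ PLS. *Journal of the ACM* 70, 1.

FEARNLEY, J., P. W. GOLDBERG, A. HOLLENDER and R. SAVANI 2024. The Complexity of Computing KKT Solutions of Quadratic Programs. *Proceedings of STOC*.

FEARNLEY, J. and R. SAVANI 2015. The Complexity of the Simplex Method. *Proceedings of STOC*, 201-208.

GOLDBERG, P. W., C. H. PAPADIMITRIOU and R. SAVANI 2013. The Complexity of the Homotopy Method, Equilibrium Selection, and Lemke-Howson Solutions. *ACM Transactions on Economics and Computation* 1, 2.

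JEROSLOW, R. G. 1985. The Polynomial Hierarchy and a Simple Model for Competitive Analysis. *Mathematical Programming* 32, 146-164.

JÚDICE, J. J. and A. M. FAUSTINO 1992. A Sequential LCP Method for Bilevel Linear Programming. *Annals of Operations Research* 34, 89-106.

KRENTEL, M. W. 1988. The Complexity of Optimization Problems. *Journal of Computer and System Sciences* 36, 490-509.

PAPADIMITRIOU, C. H., A. A. SCHÄFFER and M. YANNAKAKIS 1990. On the Complexity of Local Search. *Proceedings of STOC*, 438-445.

PROKOPYEV, O. A. and T. K. RALPHS 2026. On the Complexity of Finding Locally Optimal Solutions in Bilevel Linear Optimization. *Operations Research*, published online.

SAVITCH, W. J. 1970. Relationships Between Nondeterministic and Deterministic Tape Complexities. *Journal of Computer and System Sciences* 4, 177-192.

STOCKMEYER, L. J. and A. R. MEYER 1973. Word Problems Requiring Exponential Time. *Proceedings of STOC*, 1-9.

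SUGISHITA, N. and M. CARVALHO 2025. Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable. arXiv:2510.21126.

WOLFE, P. 1959. The Simplex Method for Quadratic Programming. *Econometrica* 27, 382-398.
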